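\documentclass[11pt,leqno]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sF}{\mathsf{F}}
\newcommand{\sG}{\mathsf{G}}
\newcommand{\sK}{\mathsf{K}}
\newcommand{\sM}{\mathsf{M}}
\newcommand{\sN}{\mathsf{N}}
\newcommand{\sS}{\mathsf{S}}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\begin{document}

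\title{Least order of a linear feedback with prescribed stability margin for a hyperbolic loop with small fourth-order diffusion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a loop of two transport equations with anti-located control and observation and a fourth-order diffusion term of size $\eta$. The feedback known to give this system a stability margin uniform in $\eta$ contains a delay, hence infinitely many states. We ask how many states are needed. For $\eta\to0^+$ and $\ln(1/\eta)\ll n\ll\eta^{-1/3}$, we prove that the best spectral margin over all linear time-invariant controllers of order $n$ is asymptotic to $\pi^2\eta^{2/3}n^2+\pi^4\eta n^4$. In particular, the least order achieving a fixed margin $\alpha>0$ is asymptotic to $\pi^{-1}(\alpha/\eta)^{1/4}$. The controllers may depend on $\eta$, be unstable and have arbitrary gain. We then show that this growth is due to time invariance. Periodic controllers, tuned to $\eta$ but of order independent of it, achieve any prescribed exponential rate in the input-output sense, with constants uniform for small $\eta$. The rate $1/40$ requires no state at all. Without diffusion, no linear controller of finite order with bounded coefficients is stabilizing.
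\end{abstract}

\section{Introduction}

Hyperbolic systems on an interval are often actuated at one endpoint and measured at the other, see \cite{BC16} for the general theory of their boundary control. In this anti-located configuration a proportional feedback may be useless, and stabilizing laws store past values of the output in a delay line or an observer. The controller is then infinite-dimensional. For a purely hyperbolic plant this can be unavoidable, because a finite-dimensional controller acts on high frequencies like a constant gain, see \cite{VA89}. Parabolic plants, in contrast, admit finite-dimensional compensators under natural assumptions \cite{Sch83,Cur84}, and a sufficient order can be computed \cite{KF20}. A hyperbolic system with small diffusion lies between these two situations.

Bastin, Coron and Hayat \cite{BCH23} studied a loop of two transport equations closed by the dead-beat law $U(t)=-Y(t-1)$. They proved that a small second-order diffusion makes this design robust to errors in the velocity and leaves a stability margin of at least $\ln(2)-o(1)$. A fluid flow model is treated in \cite{BCH25}. Cerpa and Labra \cite{CL26} considered the same loop with a fourth-order diffusion of size $\eta$. They expanded the transfer function of one channel and deduced that the margin tends to $\ln(2)$ as $\eta\to0^+$. All these designs keep the delay line, as do the low-pass filtered laws analyzed in \cite{MBA26}.

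In this paper, we ask whether the diffusion allows one to dispense with the delay line, and at what cost. For the system of \cite{CL26} and $\ln(1/\eta)\ll n\ll\eta^{-1/3}$, we show that the best margin of a linear time-invariant controller with $n$ states is
\[
(1+o(1))\left(\pi^2\eta^{2/3}n^2+\pi^4\eta\,n^4\right).
\]
The second term comes from the dissipation inside the channels. The first comes from the boundary layer at the inflow. It plays no role in the limit $\ln(2)$, but it dominates here when $n\ll\eta^{-1/6}$. Matching the dead-beat margin costs about $0.29\,\eta^{-1/4}$ states. The main point is the converse part, namely that no controller does better, whatever its poles and gain. Our second result is that periodic coefficients remove this cost. A controller of bounded order can shift the output to a carrier frequency of order $\eta^{-1/4}$, send it through the plant, and recover it one time unit later. The plant serves as the delay line, and the diffusion erases the carrier afterwards. This gives any input-output decay rate, uniformly for small $\eta$. It is impossible when $\eta=0$.

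The designs in \cite{Sch83,Cur84,KF20} give sufficient orders. Lower bounds are known for some finite-dimensional plants \cite{W97}, but we know of no earlier sharp asymptotics in a vanishing diffusion limit. Several of our tools are classical. The time-invariant controller is a frequency-sampling filter \cite{RS71}, and its order is the time-bandwidth count of \cite{LP62}. The lower bound adapts the reflection behind the Hermite--Biehler theorem and a form of Carleman's formula, see \cite{Lev80}. That time-varying gains can outperform constant ones is well known in finite dimension \cite{KPT85,Bro99,MA04}. What we add is the uniformity in $\eta$.

Section~\ref{sec:main} describes the system and states the two theorems, which are proved in Sections~\ref{sec:lti} and~\ref{sec:per}. Section~\ref{sec:concl} lists limitations and open questions. Two lemmas on the transfer function of a channel are proved in the Appendix.

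\section{The control system and main results}\label{sec:main}

For $\eta>0$, $t>0$ and $x\in(0,1)$, the plant of \cite{CL26} is
\begin{equation}\label{eq:plant}
\begin{cases}
\partial_ty_i+\partial_xy_i+\eta\,\partial_x^4y_i=0, & i=1,2,\\
\partial_x^2y_i(t,0)=\partial_x^2y_i(t,1)=\partial_x^3y_i(t,1)=0, & i=1,2,\\
y_1(t,0)=y_2(t,1)+U(t),\quad y_2(t,0)=y_1(t,1),\\
Y(t)=y_1(t,1),
\end{cases}
\end{equation}
with control $U$ and output $Y$. Following \cite{CL26}, we call $s\in\C$ \emph{regular} if
\begin{equation}\label{eq:bvp}
sy+y'+\eta y''''=0,\qquad y(0)=1,\qquad y''(0)=y''(1)=y'''(1)=0
\end{equation}
has a unique solution. The transfer function of one channel is then $f_\eta(s):=y(1)$, and $f_\eta(\bar s)=\overline{f_\eta(s)}$.

A \emph{controller of order $n\geq0$} is a real linear system
\begin{equation}\label{eq:ctrl}
\dot z=A_cz+B_cY,\qquad U=-C_cz-D_cY,\qquad z(t)\in\R^n.
\end{equation}
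Its coefficients may always depend on $\eta$. When they are constant in time, we write
\[
Q(s):=\det(s-A_c),\qquad K(s):=D_c+C_c(s-A_c)^{-1}B_c=\frac{P(s)}{Q(s)}.
\]
The characteristic equation of the closed loop is
\begin{equation}\label{eq:char}
Q(s)\left(1-f_\eta(s)^2\right)+P(s)f_\eta(s)=0.
\end{equation}

\begin{definition}
The \emph{margin} of a time-invariant controller is $-\sup\Re s$, taken over the regular solutions $s$ of \eqref{eq:char}. We denote by $\alpha_n(\eta)$ the supremum of the margins of the controllers of order at most $n$, and by $n_*(\alpha,\eta)$ the least order of a controller with margin at least $\alpha$.
\end{definition}

Every regular root $s$ of \eqref{eq:char} yields a nonzero closed-loop solution proportional to $e^{st}$. An upper bound on the margin therefore also bounds the decay rate of the state. Our first main result is as follows.

\begin{theorem}[Best margin for a given order]\label{thm:lti}
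Let $n=n(\eta)$ be integers such that $n/\ln(1/\eta)\to\infty$ and $\eta^{1/3}n\to0$ as $\eta\to0^+$. Then
\[
\lim_{\eta\to0^+}\frac{\alpha_n(\eta)}{\pi^2\eta^{2/3}n^2+\pi^4\eta\,n^4}=1 .
\]
\end{theorem}

For $n=\lfloor\lambda\eta^{-1/4}\rfloor$ with $\lambda>0$, this gives $\alpha_n(\eta)\to(\pi\lambda)^4$. Since $\alpha_n(\eta)$ is nondecreasing in $n$, we obtain the least order.

\begin{corollary}[Least order for a given margin]\label{cor:order}
For every $\alpha>0$,
\[
n_*(\alpha,\eta)=\frac{1+o(1)}{\pi}\left(\frac\alpha\eta\right)^{1/4}\qquad\text{as }\eta\to0^+ .
\]
\end{corollary}

We next allow the coefficients in \eqref{eq:ctrl} to be bounded measurable functions of $t$, and we measure decay in the input-output sense. Let $L^2_\alpha$ be the space with norm $\|V\|_\alpha:=\|e^{\alpha t}V\|_{L^2(0,\infty)}$. Let $\sF$ be the operator which multiplies Laplace transforms by $f_\eta$. For $\eta=0$, it is the unit delay. With $z(0)=0$, the controller is a causal operator $U=-\sK Y$. If the plant starts at rest and a disturbance $W$ is added to the control, the closed loop reads
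\begin{equation}\label{eq:loop}
\left(I-\sF^2+\sF\sK\right)Y=\sF W.
\end{equation}

\begin{theorem}[Periodic controllers]\label{thm:per}
\leavevmode
\begin{enumerate}[itemsep=1pt]
\item For every $\alpha>0$ there exist $n$, $M$ and $\eta_*>0$ with the following property. For each $\eta\in(0,\eta_*)$ there is a controller of order $n$ with periodic coefficients such that $\sK$ has norm at most $M$ on $L^2_\alpha$ and, for every $W\in L^2_\alpha$, \eqref{eq:loop} has a unique solution $Y\in L^2_\alpha$, with
\begin{equation}\label{eq:io}
\|Y\|_\alpha\leq M\|W\|_\alpha .
\end{equation}
\item For $\alpha=1/40$ one can take $n=0$ and $U(t)=2\cos(\nu t)\,Y(t)$, where $\nu$ is an odd multiple of $\pi$ nearest to $\eta^{-1/4}$.
\item For $\eta=0$, no controller of finite order with bounded measurable coefficients satisfies \eqref{eq:io} for all $W$, whatever $\alpha\geq0$ and $M$.
\end{enumerate}
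\end{theorem}

\begin{remark}
The contrast between the two theorems is not caused by the change in the notion of stability. If a time-invariant controller has the properties in item 1, then $K$ and $f_\eta/(1-f_\eta^2+f_\eta K)$ are holomorphic in $\{\Re s>-\alpha\}$. The denominator equals $1$ wherever $f_\eta=0$, so it has no zero in this half-plane. A minimal realization of $K$ thus has margin at least $\alpha$, and its order is at least $n_*(\alpha,\eta)$.
\end{remark}

\section{Proof of Theorem \ref{thm:lti}}\label{sec:lti}

We begin with an informal account of the argument. Put
\[
\delta_\eta(\omega):=\eta^{2/3}\omega^2+\eta\,\omega^4 .
\]

\noindent\emph{The slow modes.} Near the imaginary axis, $f_\eta(s)\approx e^{-s-\delta_\eta(\Im s)}$, so the open-loop poles are close to $i\pi k-\delta_\eta(\pi k)$, $k\in\Z$. To reach the margin $\alpha=\delta_\eta(\Omega)$, the controller has to move those in the band $|\Im s|<\Omega$.

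\medskip\noindent\emph{Where $\Omega/\pi$ comes from.} Away from the zeros of $Q$, \eqref{eq:char} reads $f_\eta(f_\eta-K)=1$. It is therefore natural to let $K$ imitate $f_\eta$ on the band. The phase of $f_\eta$ turns by $2\Omega$ there, and one pole can supply a turn of $2\pi$. This suggests $n\approx\Omega/\pi$.

\medskip\noindent\emph{The plan.} We construct such a controller in Subsection~\ref{ss:up}. The converse is not a statement about rational approximation, since nothing forces a stabilizing $K$ to resemble $f_\eta$. In Subsection~\ref{ss:gain} we show that its gain is at most exponential in $\Omega$. In Subsection~\ref{ss:low} we combine the characteristic function with its mirror image in the line $\Re s=-\alpha$. This produces a function of small growth whose phase increases along the band by about $2\Omega-2\pi n$ or more, and Green's formula forbids any increase of order $\Omega$.

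\subsection{The transfer function of one channel}

Set $T:=\eta^{-1/3}$ and $\zeta:=\eta^{1/3}s$. We use two results of Cerpa and Labra, both valid for $\eta$ small.
\begin{enumerate}[label=(\Alph*),itemsep=2pt]
\item \cite[Propositions 3.1 and 3.2]{CL26} There are $\zeta_0,C>0$ such that every $s$ with $|\zeta|\leq\zeta_0$ is regular and $f_\eta(s)=e^{\lambda_1(s)}\Phi(\zeta)(1+r_2)+r_3$. Here $\lambda_1$ is holomorphic, $|\lambda_1|\leq T/8$, and
\[
|\lambda_1+s+\eta s^4|\leq C\eta^2|s|^7,\quad |\Phi-1-\zeta^2|\leq C|\zeta|^3,\quad |r_2|\leq Ce^{-T/4},\quad |r_3|\leq Ce^{-T/2}.
\]
\item \cite[Proposition 3.3]{CL26} For every $\zeta_1>0$ there are $\theta_1,c,C>0$ such that every $s$ with $|\zeta|\geq\zeta_1$ and $|\arg s|\leq\frac\pi2+\theta_1$ is regular and satisfies $|f_\eta(s)|\leq C\exp\left(-c(|s|/\eta)^{1/4}\right)$.
\end{enumerate}
The next two lemmas are proved in the Appendix.

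\begin{lemma}\label{lem:f}
There are $C_0,\zeta_1>0$ with $C_0\zeta_1\leq\frac14$ such that, for $\eta$ small:
\begin{enumerate}[itemsep=1pt]
\item $f_\eta=A_\eta/B_\eta$, where $A_\eta,B_\eta$ are entire, $B_\eta\neq0$ at regular points, $|A_\eta(0)|\geq1$, and $|A_\eta(s)|,|B_\eta(s)|\leq\exp\left(5T+5(|s|/\eta)^{1/4}\right)$.
\item For $|s|\leq\zeta_1T$ we have $f_\eta(s)=e^{-s-d(s)}$, where $d$ is holomorphic, $|d(s)|\leq|s|/8$ if $|s|\geq1$, and
\begin{equation}\label{eq:d}
\big|d(s)-\eta s^4+\eta^{2/3}s^2\big|\leq C_0\left(|\zeta|\,\delta_\eta(|s|)+e^{-T/4}\right).
\end{equation}
\item $f_\eta(s)-e^{-s-\eta(\Im s)^4}\to0$ as $\eta\to0^+$, uniformly on every vertical strip of finite width.
\end{enumerate}
\end{lemma}

For the rest of this section, $\Omega=\Omega(\eta)$ and $\alpha$ satisfy
\begin{equation}\label{eq:regime}
\Omega/\ln(1/\eta)\to\infty,\qquad \eta^{1/3}\Omega\to0,\qquad \alpha:=\delta_\eta(\Omega).
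\end{equation}
Then $\eta^{2/3}\leq\alpha=o(\Omega)$. Consequently, for every fixed $\eps>0$,
\begin{equation}\label{eq:gap}
1-e^{-2\eps\alpha}\geq e^{-o(\Omega)} .
\end{equation}
We work with the shifted variable $p:=s+\alpha$ and write
\[
F(p):=f_\eta(p-\alpha),\qquad \Pi:=\{\Re p\geq0\},\qquad \DD(p_0,r):=\{|p-p_0|\leq r\}.
\]

\begin{lemma}\label{lem:F}
Fix $L\geq2$ and $\eps\in(0,\frac1{10})$. For $\eta$ small:
\begin{enumerate}[itemsep=1pt]
\item On $\DD(0,2L\Omega)$ we have $F(p)=e^{-p+\alpha h(p)}$, where $h$ is holomorphic and $|h|\leq C_L$.
\item $|F(i\omega)|\geq e^{\eps\alpha}$ for $|\omega|\leq(1-\eps)\Omega$, and $|F(i\omega)|\leq e^{-\eps\alpha}$ for $|\omega|\geq(1+\eps)\Omega$.
\item Every $s$ with $\Re s\geq-\alpha$ is regular. On $\Pi$, the function $F$ is holomorphic, tends to $0$ at infinity, and satisfies $|F|\leq e^{2\alpha}$.
\item $|F(p)|\leq\exp\left(-c\min\{|p|,(|p|/\eta)^{1/4}\}\right)$ for $|p|\geq\Omega$ and $|\arg p|\leq\frac\pi4$, where $c>0$ is absolute.
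\end{enumerate}
\end{lemma}

\subsection{The upper bound on the order}\label{ss:up}

\begin{proposition}\label{prop:up}
Assume \eqref{eq:regime} and fix $\eps\in(0,\frac1{10})$. For $\eta$ small there is a time-invariant controller of order at most $(1+5\eps)\Omega/\pi$ with margin at least $\alpha$.
\end{proposition}

\begin{proof}
\emph{Step 1: the controller.} Let $\tau:=1+\eps$ and $a:=\eps^2\Omega/20$, and consider the entire function
\[
\chi(p):=\frac1{\sqrt{\pi\Omega}}\int_{-(1+2\eps)\Omega}^{(1+2\eps)\Omega}e^{(p-it)^2/\Omega}\,dt .
\]
It satisfies $0\leq\chi(i\omega)\leq1$ and $|\chi(x+i\omega)|\leq e^{x^2/\Omega}\chi(i\omega)$. The Gaussian tail bound gives
\begin{equation}\label{eq:chi}
1-\chi(i\omega)\leq e^{-20a}\ \text{ if }|\omega|\leq(1+\eps)\Omega,\qquad
\chi(i\omega)\leq e^{-20a}\ \text{ if }|\omega|\geq(1+3\eps)\Omega .
\end{equation}
Let $m$ be the least integer with $2\pi m/\tau\geq(1+3\eps)\Omega$. In the variable $p$, we define
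\begin{equation}\label{eq:K}
K(p):=\frac1\tau\sum_{|k|\leq m}\frac{\chi(p_k)F(p_k)}{p-p_k},\qquad p_k:=-a+\frac{2\pi ik}\tau .
\end{equation}
This is a real rational function. It has a realization with $Q=\prod_k(p-p_k)$, of order $2m+1\leq(1+5\eps)\Omega/\pi$.

\medskip\noindent\emph{Step 2: a contour estimate.} In each of the rectangles
\[
\mathcal R_j:=\left\{|\Re p|\leq\eps\Omega/2,\ |\Im p|\leq2\pi(m+j/4)/\tau\right\},\qquad j=1,3,
\]
the function $\Gamma(p):=\chi(p)F(p)/(1-e^{-\tau(p+a)})$ has the same poles and residues as $K$. With $x=\Re p$, item 1 of Lemma~\ref{lem:F} gives there
\[
|\chi(p)F(p)|\leq\chi(i\Im p)\,e^{5a-x+o(\Omega)} .
\]
On the right side, the denominator of $\Gamma$ has modulus at least $\frac12$ and $x\geq100a$. On the left side, its modulus is at least $\frac12e^{\tau(\eps\Omega/2-a)}$, so that $|\Gamma|\leq e^{5a-10a+\tau a+o(\Omega)}$. On the horizontal sides $e^{-\tau(p+a)}$ is purely imaginary. The modulus is then at least $\max\{1,e^{-\tau(x+a)}\}\geq e^{-x-a}$, and \eqref{eq:chi} gives $|\Gamma|\leq e^{-14a+o(\Omega)}$. Hence $|\Gamma|\leq e^{-3a}$ on $\partial\mathcal R_1\cup\partial\mathcal R_3$.

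\medskip\noindent\emph{Step 3: approximation on the axis.} By the residue theorem, the integral
\[
\frac1{2\pi i}\oint_{\partial\mathcal R_j}\frac{\Gamma(z)}{z-p}\,dz
\]
equals $\Gamma(p)-K(p)$ inside $\mathcal R_j$ and $-K(p)$ outside. For $p=i\omega$, take $j=3$ if $|\omega|\leq2\pi(m+\frac12)/\tau$ and $j=1$ otherwise. Then $p$ is at distance at least $1$ from the contour, so the integral is $O(\Omega e^{-3a})$. In the first case $|\Gamma-\chi F|\leq2e^{2\alpha-\tau a}$ at $p$, and in the second $|\chi F|\leq e^{2\alpha-20a}$. Thus, for $\eta$ small, $|K-\chi F|\leq e^{-a}$ on $i\R$.

\medskip\noindent\emph{Step 4: the margin.} On $i\R$ we now have $|F(F-K)|\leq(1-\chi)|F|^2+e^{-a}|F|$. By \eqref{eq:chi}, Lemma~\ref{lem:F} and \eqref{eq:gap},
\begin{equation}\label{eq:small}
\sup_{i\R}|F(F-K)|\leq\max\left\{e^{4\alpha-20a}+e^{2\alpha-a},\ e^{-2\eps\alpha}+e^{-a}\right\}<1 .
\end{equation}
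The function $F(F-K)$ is holomorphic on $\Pi$ and vanishes at infinity, so the bound holds on all of $\Pi$. Since $Q\neq0$ there, \eqref{eq:char} has no root with $\Re s\geq-\alpha$.
\end{proof}

\begin{remark}[Velocity errors]
If the velocity in both channels is $v$, then $f_\eta(s)$ is replaced by $f_{\eta/v}(s/v)$, see \cite[Section 4]{CL26}. When $\alpha$ is fixed and $v-1=o(\eta^{1/4})$, item 3 of Lemma~\ref{lem:f} shows that this changes $F$ by $o(1)$ on $i\R$. The supremum in \eqref{eq:small} stays below $1$, so the controller \eqref{eq:K} keeps the margin $\alpha$.
\end{remark}

\subsection{A bound on the gain}\label{ss:gain}

In this subsection and the next, $\eta\to0^+$ along a sequence, and for each $\eta$ we are given a time-invariant controller of order $n\leq\Omega$ with margin greater than $\alpha$. We regard $P$ and $Q$ as real polynomials in $p$, and multiply both by a constant so that $\max_{\DD(0,\Omega)}|Q|=1$. By assumption,
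\[
D:=Q(1-F^2)+PF\quad\text{has no zero in }\Pi .
\]
We use Bernstein's growth inequality: a polynomial $V$ of degree at most $n$ satisfies
\begin{equation}\label{eq:bern}
|V(p)|\leq\max\{1,|p-p_0|/r\}^n\max_{\DD(p_0,r)}|V| .
\end{equation}

\begin{lemma}\label{lem:gain}
There is $C_1\geq0$ such that $\max_{\DD(0,\Omega)}|P|\leq e^{C_1\Omega}$ along the sequence.
\end{lemma}

\begin{proof}
Write the maximum as $e^\Lambda$ and suppose that $\Lambda/\Omega\to\infty$ along a subsequence.

\medskip\noindent\emph{Step 1: rescaling.} Let $R:=\max\{\Lambda,\eta\Lambda^4\}$. Since $\eta\Omega^3\leq1$, we have $1\leq R/\Omega\leq(\Lambda/\Omega)^4$, so that $n+n\ln(R/\Omega)=o(\Lambda)$. Let $\mathcal D$ be any fixed closed disc of positive radius. Applying \eqref{eq:bern} to $\DD(0,\Omega)$ and to $R\mathcal D$ gives
\begin{equation}\label{eq:PQ}
\max_{R\mathcal D}\ln|Q|=o(\Lambda),\qquad \max_{R\mathcal D}\ln|P|=\Lambda+o(\Lambda).
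\end{equation}

\noindent\emph{Step 2: the size of $D$.} The functions $w(z):=\Lambda^{-1}\ln|D(Rz)|$ are harmonic in $\{\Re z>0\}$ and at most $1+o(1)$ on compact sets. By Harnack's theorem, a subsequence converges locally uniformly to a harmonic function or to $-\infty$. By item 4 of Lemma~\ref{lem:F}, there is a fixed disc $\mathcal D_0$, centered far out on the positive axis, such that $|F|\leq e^{-2\Lambda}$ on $R\mathcal D_0$. There $D=Q(1+o(1))+O(e^{-\Lambda/2})$. By \eqref{eq:PQ}, $\max_{\mathcal D}w\to0$ for every disc $\mathcal D\subset\mathcal D_0$. The limit of $w$ thus vanishes on $\mathcal D_0$, hence everywhere. Since $PF=D-Q(1-F^2)$, it follows that for every fixed $r>0$,
\begin{equation}\label{eq:PF}
\ln|PF|\leq o(\Lambda)\quad\text{on }\DD(rR,rR/2).
\end{equation}

\noindent\emph{Step 3: contradiction for small $r$.} By \eqref{eq:PQ} there is $p_0\in\DD(rR,rR/4)$ with $\ln|P(p_0)|=\Lambda+o(\Lambda)$. After a further extraction, either $\Lambda/T$ is bounded or it tends to infinity.

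In the first case $R=O(\Lambda)=O(T)$. For $r$ small, item 2 of Lemma~\ref{lem:f} applies at $p_0-\alpha$ and gives $\ln|F(p_0)|\geq-4rR\geq-\Lambda/2$. This contradicts \eqref{eq:PF}.

In the second case $R=\eta\Lambda^4$. On the disc $\{|s|\leq2rR\}$, item 1 of Lemma~\ref{lem:f} bounds $\ln|A_\eta|$ and $\ln|B_\eta|$ from above by $b:=6r^{1/4}\Lambda$. As $\ln|A_\eta|$ is subharmonic and $|A_\eta(0)|\geq1$, the nonnegative function $b-\ln|A_\eta|$ has mean at most $b$ on this disc. Its mean on the subdisc $\{|p-p_0|\leq rR/4\}$ is therefore at most $64b$, so the mean of $\ln|F|$ there is at least $-64b$. Since $\ln|P|$ is subharmonic, the mean of $\ln|PF|$ on the subdisc is at least $(1-384r^{1/4}-o(1))\Lambda$. For $r$ small this again contradicts \eqref{eq:PF}.
\end{proof}

\subsection{The lower bound on the order}\label{ss:low}

\begin{proposition}\label{prop:low}
In the setting of Subsection~\ref{ss:gain}, $\liminf\pi n/\Omega\geq1$.
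\end{proposition}

\begin{proof}
Fix $\eps\in(0,\frac1{10})$ and a large $L$. Constants $C$ may depend on $C_1$ but not on $L$ or $\eps$, and $o(\cdot)$ refers to $\eta\to0^+$ with $L$ and $\eps$ fixed. We write $V^*(p):=V(-p)$. For $V=P,Q,F,D$ we have $V^*=\overline V$ on $i\R$.

\medskip\noindent\emph{Step 1: the reflected function.} Let $\tilde Q$ be obtained from $Q$ by replacing each factor $p-q$ with $\Re q>0$ by $p+\bar q$. Then $\tilde Q$ has no zero with $\Re p>0$, and $|\tilde Q|=|Q|$ on $i\R$. Hence $Q/\tilde Q$ and $\cB:=Q^*/\tilde Q$ are Blaschke products for $\Pi$ of degree at most $n$. By \eqref{eq:bern} and the maximum principle,
\begin{equation}\label{eq:Qt}
|Q(p)|\leq|\tilde Q(p)|\leq|1+p/\Omega|^n\quad\text{on }\Pi .
\end{equation}
We define
\[
g:=\cB F^*+\frac{Q}{\tilde Q}\,\frac{D^*}{F^*D}.
\]
By item 1 of Lemma~\ref{lem:F} and since $D\neq0$ on $\Pi$, the function $g$ is holomorphic near the half-disc $\Pi\cap\DD(0,L\Omega)$. Substituting the definition of $D$, the terms $\pm QQ^*F^*$, which grow like $e^p$, cancel. We obtain
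\begin{equation}\label{eq:cancel}
\tilde QD\,g=QQ^*\left(\frac1{F^*}-F^2F^*\right)+PQ^*FF^*+P^*Q .
\end{equation}

\noindent\emph{Step 2: $g$ on the diameter.} For $p=i\omega$ with $|\omega|\leq L\Omega$, the two terms defining $g$ have moduli $|F|$ and $1/|F|$. Thus
\[
g=\cB F^*\left(1+\Theta|F|^{-2}\right),\qquad|\Theta|=1 .
\]
On the band $|\omega|\leq(1-\eps)\Omega$, the last factor has real part at least $1-e^{-2\eps\alpha}$, by item 2 of Lemma~\ref{lem:F}. Item 1 of that lemma and \eqref{eq:gap} then give
\begin{equation}\label{eq:mod}
\ln|g(i\omega)|\leq o(\Omega)\ \text{ for }|\omega|\leq L\Omega,\qquad
\big|\ln|g(i\omega)|\big|\leq o(\Omega)\ \text{ on the band}.
\end{equation}
Moreover, for suitable continuous branches on the band,
\begin{equation}\label{eq:arg}
\arg g(i\omega)=\arg\cB(i\omega)+\omega+\varrho(\omega),\qquad|\varrho|\leq C_L\alpha+\frac\pi2=o(\Omega).
\end{equation}
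Here $\varrho$ is smooth, and $\arg\cB(i\omega)$ is nonincreasing with total variation at most $2\pi n$.

\medskip\noindent\emph{Step 3: $g$ on the arc.} By Lemma~\ref{lem:gain}, \eqref{eq:bern}, \eqref{eq:Qt} and $|F|\leq e^{2\alpha}$, the function
\[
v(p):=(C_1+1)\Omega+2n\ln|1+p/\Omega|-\ln|\tilde Q(p)D(p)|
\]
is nonnegative and harmonic in $\{\Re p>0\}$. By \eqref{eq:bern} there is $p_0\in\DD(L\Omega,L\Omega/2)$ with $|Q(p_0)|\geq4^{-n}$. At this point $|F|\leq e^{-L\Omega/2+o(\Omega)}$ and $|P|\leq e^{C_1\Omega}(2L)^\Omega$. If $L$ is large enough in terms of $C_1$, we get $|D(p_0)|\geq4^{-n}/2$, and hence $v(p_0)\leq C\Omega\ln L$. Harnack's inequality in the half-plane,
\[
v(p)\leq\frac{\left(|p+\bar p_0|+|p-p_0|\right)^2}{4\,\Re p\,\Re p_0}\,v(p_0),
\]
yields $-\ln|\tilde QD|\leq v\leq C\Omega\ln L/\cos\theta$ at $p=L\Omega e^{i\theta}$, $|\theta|<\frac\pi2$. On the half-disc, $1/F^*$, $F^2F^*$ and $FF^*$ have modulus at most $e^{o(\Omega)}$, so the right-hand side of \eqref{eq:cancel} has modulus at most $e^{C\Omega\ln L}$. Therefore
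\begin{equation}\label{eq:arc}
\ln|g(L\Omega e^{i\theta})|\leq\frac{C\,\Omega\ln L}{\cos\theta}.
\end{equation}

\noindent\emph{Step 4: a test function.} Take $\phi\in C_c^\infty(-1+\eps,1-\eps)$ with $0\leq\phi\leq1$ and $\int\phi\geq2-3\eps$. For $z=x+iy=re^{i\theta}$ with $x>0$, put
\[
\Psi_0(z):=\frac1\pi\int\frac{x\,\phi(t)}{|z-it|^2}\,dt,\qquad\Psi(z):=\Psi_0(z)-\Psi_0(L^2/\bar z).
\]
The function $\Psi$ is harmonic in $\{x>0,\ r<L\}$ and smooth on the closure. It equals $\phi(y)$ on the diameter and $0$ on the arc. Hence $\Psi\geq0$, and $\partial_x\Psi(iy)\geq0$ wherever $\phi(y)=0$. On the arc,
\begin{equation}\label{eq:Psi}
0\leq-\partial_r\Psi=\frac{2\cos\theta}\pi\int\frac{L^2-t^2}{|z-it|^4}\,\phi(t)\,dt\leq\frac{C\cos\theta}{L^2}.
\end{equation}

\noindent\emph{Step 5: Green's formula.} The function $u(z):=\Omega^{-1}\ln|g(\Omega z)|$ is subharmonic. Since $\Psi\geq0$, Green's formula gives
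\begin{equation}\label{eq:green}
\int\phi(y)\,\partial_xu(iy)\,dy\leq\int_{-L}^Lu(iy)\,\partial_x\Psi(iy)\,dy+\int_{-\pi/2}^{\pi/2}\big(u\,|\partial_r\Psi|\big)(Le^{i\theta})\,L\,d\theta .
\end{equation}
To handle the zeros of $g$, apply the formula to the smooth subharmonic function $(2\Omega)^{-1}\ln(|g(\Omega z)|^2+t)$ and let $t\downarrow0$, noting that $g\neq0$ on the band.

By \eqref{eq:mod} and the sign of $\partial_x\Psi$ off the support of $\phi$, the first term on the right is at most $o(1)$. By \eqref{eq:arc} and \eqref{eq:Psi}, the second is at most $C\ln L/L$. On the left, the Cauchy--Riemann equations give $\partial_xu(iy)=\Omega^{-1}\frac d{dy}\arg g(i\Omega y)$. We insert \eqref{eq:arg} and integrate the term containing $\varrho$ by parts. The left-hand side is thus at least $\int\phi-2\pi n/\Omega-o(1)$. Altogether,
\[
2-3\eps\leq2\liminf\frac{\pi n}\Omega+\frac{C\ln L}L .
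\]
We conclude by letting $L\to\infty$ and $\eps\to0$.
\end{proof}

\begin{proof}[End of the proof of Theorem~\ref{thm:lti}]
Fix $\eps\in(0,\frac1{10})$. Proposition~\ref{prop:up} with $\Omega=\pi n/(1+5\eps)$ gives, for $\eta$ small,
\[
\alpha_n(\eta)\geq\delta_\eta(\Omega)\geq(1+5\eps)^{-4}\delta_\eta(\pi n).
\]
Now take $\Omega=(1+\eps)\pi n$. If $\alpha_n(\eta)>\delta_\eta(\Omega)$ along a sequence $\eta\to0^+$, we obtain controllers that contradict Proposition~\ref{prop:low}. Hence $\alpha_n(\eta)\leq(1+\eps)^4\delta_\eta(\pi n)$ for $\eta$ small. Since $\eps$ is arbitrary, the theorem follows.
\end{proof}

\section{Proof of Theorem \ref{thm:per}}\label{sec:per}

In items 1 and 2, $\alpha$ is fixed, which corresponds to $\Omega\sim(\alpha/\eta)^{1/4}$ in \eqref{eq:regime}. By Lemma~\ref{lem:F}, $f_\eta$ is bounded and holomorphic on $\{\Re s\geq-\alpha\}$. By the Paley--Wiener theorem, any such function is the symbol of a causal operator on $L^2_\alpha$, whose norm is the supremum of its modulus on $\{\Re s=-\alpha\}$. With $\gamma:=\eta^{1/4}$, item 3 of Lemma~\ref{lem:f} reads
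\begin{equation}\label{eq:symbol}
f_\eta(-\alpha+i\omega)=e^{\alpha-i\omega}e^{-(\gamma\omega)^4}+o(1)\quad\text{uniformly in }\omega\in\R .
\end{equation}

\begin{proof}[Proof of item 1]
Let $M_0:=2(1+2e^\alpha)$ and $\eps:=1/(4M_0^2)$. Norms of operators are taken on $L^2_\alpha$.

\medskip\noindent\emph{Step 1: the carrier.} Choose $\mu>0$ with $2e^{2\alpha-\mu^4/8}\leq\eps$. Take $\nu\in2\pi\Z$ with $\gamma\nu\to\mu$, and let $c(t):=\sqrt2\cos(\nu t)$. We have $e^{i\nu t}\sF=\sF_\nu e^{i\nu t}$, where $\sF_\nu$ has symbol $f_\eta(s-i\nu)$. By \eqref{eq:symbol} and the inequality $\xi^4+(\xi-\mu)^4\geq\mu^4/8$,
\[
\|\sF e^{ij\nu t}\sF\|\leq e^{2\alpha-\mu^4/8}+o(1),\qquad j=\pm1,\pm2 .
\]
Since $c^2-1=\cos(2\nu t)$, we have for $\eta$ small
\begin{equation}\label{eq:carrier}
\|\sF c\sF\|\leq\eps,\qquad\|\sF(c^2-1)\sF\|\leq\eps,\qquad\|\sF c\|,\ \|c\sF\|\leq2e^\alpha .
\end{equation}

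\noindent\emph{Step 2: the filter.} The functions $e^{-\xi^4}(1+i\xi)^{-j}$, $j\geq1$, span a dense subspace of $C_0(\R)$. Indeed, suppose that a finite measure $\rho$ annihilates them. The function $\varphi(t):=\int e^{-i\xi t-\xi^4}d\rho(\xi)$ is entire and bounded on $\R$, and $\int_0^\infty t^{j-1}e^{-t}\varphi(t)\,dt=0$ for all $j\geq1$. Its Laplace transform thus vanishes to infinite order at $1$. Hence $\varphi=0$ on $(0,\infty)$, so $\varphi\equiv0$ and $\rho=0$.

We can therefore choose $H(p)=\sum_{j=1}^Nh_j(1+p)^{-j}$, with $h_j\in\C$ depending only on $\alpha$, such that
\[
\sup_{\xi\in\R}\big|e^{-\xi^4}H(i\xi)-e^{-(\xi-\mu)^4}\big|\leq e^{-\alpha}\eps/2 .
\]

\noindent\emph{Step 3: the controller.} Let $\sK:=c-\sK_1$, where
\[
\sK_1Y:=\sqrt2\,\Re\sum_{j=1}^Nh_jz_j,\qquad\gamma\dot z_j+z_j=z_{j-1}\quad(1\leq j\leq N),\qquad z_0:=e^{i\nu t}Y .
\]
This is a real periodic controller of order $2N$, and $\|\sK\|$ is bounded uniformly for $\eta$ small. For real $Y$, the signal $(\sF\sK_1-c\sF)Y$ is $\sqrt2$ times the real part of the image of $e^{i\nu t}Y$ under the operator with symbol $f_\eta(s)H(\gamma s)-f_\eta(s-i\nu)$. Since $e^{i\nu}=1$, \eqref{eq:symbol} and Step 2 give $\|\sF\sK_1-c\sF\|\leq\eps$ for $\eta$ small.

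\medskip\noindent\emph{Step 4: factorization.} We have the identity
\[
I-\sF^2+\sF\sK=(I+\sF c)(I-c\sF)+\sF(c^2-1)\sF+(c\sF-\sF\sK_1).
\]
By \eqref{eq:carrier}, both $X=\sF c$ and $X=-c\sF$ satisfy $\|X^2\|\leq\frac12$. Hence $(I+X)^{-1}=(I-X)(I-X^2)^{-1}$ has norm at most $M_0$. The last two terms of the identity have total norm at most $2\eps=1/(2M_0^2)$. By a Neumann series, $I-\sF^2+\sF\sK$ has a causal inverse of norm at most $2M_0^2$, which proves \eqref{eq:io}.
\end{proof}

\begin{proof}[Proof of item 2]
\emph{Step 1: a limit operator.} Let $\alpha=1/40$ and $k(t):=2\cos(\nu t)$. With $V:=kY+\sF Y+W$, equation \eqref{eq:loop} becomes
\[
\binom VY=\sM\binom VY+\binom W0,\qquad\sM:=\begin{pmatrix}k&1\\1&0\end{pmatrix}\sF .
\]
It suffices to find $l$, independent of $\eta$, such that $\|\sM^{2l}\|\leq\frac12$ for $\eta$ small. We conjugate by $e^{\alpha t}$ and extend the operators to $L^2(\R)$. By \eqref{eq:symbol}, $\sF$ becomes $e^\alpha\sG\sS+o(1)$ in norm, where $\sS$ is the unit delay and $\sG$ is the Fourier multiplier $e^{-(\omega/\nu)^4}$. As $\nu$ is an odd multiple of $\pi$, we have $\sS k=-k\sS$. Therefore
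\[
\sM^2=-e^{2\alpha}\sN^2\sS^2+o(1),\qquad\sN:=\begin{pmatrix}k&-1\\1&0\end{pmatrix}\sG,
\]
and the isometry $\sS^2$ commutes with $\sN$. After rescaling time, we may take $\nu=1$ in $\sN$, which then does not depend on $\eta$. It remains to show that its spectral radius is less than $e^{-1/40}$.

\medskip\noindent\emph{Step 2: an energy balance.} Suppose that a spectral value $\lambda$ of maximal modulus has $|\lambda|=e^{-\sigma}$ with $\sigma\leq1/40$. It is an approximate eigenvalue. Eliminating the second component of the approximate eigenvectors, we get unit vectors $v_j\in L^2(\R)$ such that, with $y_j:=\sG v_j$,
\begin{equation}\label{eq:approx}
\lambda v_j+\lambda^{-1}\sG y_j-ky_j\to0 .
\end{equation}
In particular $\liminf\|y_j\|>0$. We use the unitary Fourier transform. Along a subsequence, the real numbers
\[
\langle v_j,y_j\rangle=\int e^{\xi^4}|\hat y_j|^2,\qquad\langle\sG y_j,y_j\rangle=\int e^{-\xi^4}|\hat y_j|^2,\qquad\langle ky_j,y_j\rangle
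\]
converge to limits $a$, $b$, $q$ with $a>0$ and $b\leq a$. Since $|k|\leq2$, the Cauchy--Schwarz inequality gives $q^2\leq4ab$. By \eqref{eq:approx}, $a\lambda^2-q\lambda+b=0$, whence $|\lambda|^2=b/a\leq1$. Thus $\sigma\in[0,1/40]$ and
\begin{equation}\label{eq:balance}
\int w|\hat y_j|^2\to0,\qquad w(\xi):=\sinh(\xi^4-\sigma).
\end{equation}

\noindent\emph{Step 3: low frequencies.} Let
\[
I_j:=\int_{|\xi|\leq2/5}|\hat y_j|^2,\qquad J_j:=\int_{|\xi|>2/5}w|\hat y_j|^2 .
\]
Since $(2/5)^4>1/40$, the weight $w$ has a positive lower bound on $\{|\xi|>2/5\}$. By \eqref{eq:balance}, $J_j\leq\sinh(1/40)I_j+o(1)$. On the other hand, \eqref{eq:approx} says that
\[
\hat y_j(\xi)=m(\xi-1)\hat y_j(\xi-1)-\hat y_j(\xi-2)+o(1)\quad\text{in }L^2,
\]
where $m(\xi):=\lambda e^{\xi^4}+\lambda^{-1}e^{-\xi^4}$ satisfies $|m|^2\leq4(1+w^2)$. For $0\leq\xi\leq2/5$ we have $0.104\leq w(\xi-1)\leq1.2$ and $w(\xi-2)\geq300$, so that
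\[
\frac{|m(\xi-1)|^2}{w(\xi-1)}+\frac1{w(\xi-2)}\leq39 .
\]
We apply the Cauchy--Schwarz inequality with weights $w(\xi-1)$ and $w(\xi-2)$, integrate, and argue symmetrically for $-2/5\leq\xi\leq0$. The four shifted intervals are disjoint and lie in $\{|\xi|>2/5\}$, so $I_j\leq39J_j+o(1)$. As $39\sinh(1/40)<1$, both $I_j$ and $J_j$ tend to $0$. Hence $y_j\to0$, a contradiction.
\end{proof}

\begin{proof}[Proof of item 3]
For $\eta=0$ the loop is $Y(t+1)=Y(t-1)+U(t)+W(t)$, with $Y=0$ for $t<1$. It is solved by steps, and $W\mapsto Y$ is continuous in $L^2$ on bounded intervals. If \eqref{eq:io} holds, then $\|Y\|_0\leq M'\|W\|_0$ for all complex $W$ supported in $[0,2]$.

Given such a $W$, let $Y^0$ be the response under the memoryless law $U=-D_c(t)Y$. For $\omega\in2\pi\Z$, let $Y_\omega$ be the response to $e^{i\omega t}W$ under the full controller. Then $Y_\omega-e^{i\omega t}Y^0$ is the response of the full loop to the disturbance $-C_cz_\omega$, where $\dot z_\omega=A_cz_\omega+B_ce^{i\omega t}Y^0$ and $z_\omega(0)=0$. By the Riemann--Lebesgue lemma, $z_\omega\to0$ in $L^2$ on bounded intervals as $\omega\to\infty$. It follows that $\|Y^0\|_0\leq M'\|W\|_0$.

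Apply this to the indicator functions of $(0,1)$ and $(1,2)$, and let $X_1(t)$, $X_2(t)$ be the corresponding vectors $(Y^0(t+1),Y^0(t))$. For $1<t<2$ they equal $(-D_c(t),1)$ and $(1,0)$. For $t>2$, both satisfy
\[
X(t)=\begin{pmatrix}-D_c(t)&1\\1&0\end{pmatrix}X(t-1).
\]
Hence $|X_1(t)|\,|X_2(t)|\geq|\det(X_1(t),X_2(t))|=1$ for almost every $t>1$. So $X_1$ and $X_2$ cannot both be square integrable, a contradiction.
\end{proof}

\section{Conclusion}\label{sec:concl}

A small fourth-order diffusion allows the delay line in the feedback of \eqref{eq:plant} to be replaced by finitely many states. For a fixed margin $\alpha$, the least order of a linear time-invariant controller is asymptotic to $\pi^{-1}(\alpha/\eta)^{1/4}$. With periodic coefficients, a number of states independent of $\eta$ gives the same input-output rate with uniform constants.

Our results have two limitations. Theorem~\ref{thm:lti} does not determine $\alpha_n(\eta)$ for $n=O(\ln(1/\eta))$, where \eqref{eq:gap} fails, nor for $n$ of order $\eta^{-1/3}$ or larger. Also, the positive results concern characteristic roots, as in \cite{CL26}, or input-output estimates. We have not proved bounds on the full state in terms of the initial data.

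The value $1/40$ has not been optimized, and we do not know whether memoryless gains can reach every rate with bounds uniform in $\eta$. Another open question is how the constant $1/\pi$ changes when the sensor is moved along the loop.

\section*{Appendix}
\appendix

\section{Proof of Lemma \ref{lem:f}}

1. Let $\psi$ and $\varphi$ solve the differential equation in \eqref{eq:bvp}, with $(y,y',y'',y''')(1)$ equal to $(1,0,0,0)$ and $(0,1,0,0)$ respectively. They are entire in $s$ and span the solutions with $y''(1)=y'''(1)=0$. Put
\[
A_\eta:=\varphi''(0),\qquad B_\eta:=\psi(0)\varphi''(0)-\varphi(0)\psi''(0).
\]
By Cramer's rule, $s$ is regular exactly when $B_\eta(s)\neq0$, and then $f_\eta=A_\eta/B_\eta$. Let $m:=T+(|s|/\eta)^{1/4}$. The vector $(y,y'/m,y''/m^2,y'''/m^3)$ solves a first-order system whose matrix has norm at most $2m$ for the maximum norm. Hence $|A_\eta|\leq me^{2m}$ and $|B_\eta|\leq2me^{4m}$, and both are at most $e^{5m}$. For $s=0$ we have $\varphi'(x)=\sum_{k\geq0}T^{3k}(1-x)^{3k}/(3k)!$, so that $|A_\eta(0)|\geq T^3/2\geq1$.

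\medskip\noindent 2. By (A), $e^{-\lambda_1}f_\eta=1+\zeta^2+O(|\zeta|^3+e^{-T/4})$. For $|\zeta|$ and $\eta$ small we may therefore define $d:=-s-\lambda_1-\operatorname{Log}(e^{-\lambda_1}f_\eta)$, and \eqref{eq:d} follows from the bound on $\lambda_1$. We then decrease $\zeta_1$ so that $\zeta_1\leq\frac14$ and $C_0\zeta_1\leq\frac14$. For $1\leq|s|\leq\zeta_1T$ we obtain $|d(s)|\leq2\delta_\eta(|s|)\leq2(\eta^{1/3}\zeta_1+\zeta_1^3)|s|\leq|s|/8$. If in addition $\Re s=o(|\Im s|)$, then \eqref{eq:d} gives
\begin{equation}\label{eq:red}
\Re d(s)\geq\tfrac12\,\delta_\eta(\Im s).
\end{equation}

\noindent 3. Let $\Re s$ be bounded and fix $L\geq1$. If $|\Im s|\leq L\eta^{-1/4}$, then $d(s)=\eta(\Im s)^4+o(1)$ by \eqref{eq:d}. Otherwise both functions are $O(e^{-L^4/2})+o(1)$, by \eqref{eq:red} and (B). It remains to let $L\to\infty$.

\section{Proof of Lemma \ref{lem:F}}

On $\DD(0,2L\Omega)$ we have $\zeta\to0$. Since $\alpha=o(\Omega)$ and $e^{-T/4}=o(\alpha)$, \eqref{eq:d} gives
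\[
d(p-\alpha)=\eta p^4-\eta^{2/3}p^2+o(\alpha).
\]
This proves item 1 with $h(p):=1-d(p-\alpha)/\alpha$, and shows that $h(i\omega)=1-\delta_\eta(\omega)/\delta_\eta(\Omega)+o(1)$. As $\delta_\eta(\omega)/\omega^2$ increases with $|\omega|$, item 2 and the bound $|F(i\omega)|\leq e^{2\alpha}$ follow for $|\omega|\leq2\Omega$.

Let now $s=-\alpha+i\omega$ with $|\omega|\geq2\Omega$. If $|s|\leq\zeta_1T$, then \eqref{eq:red} gives $\Re d(s)\geq2\alpha$, so $|F(i\omega)|\leq e^{-\alpha}$. Since $\alpha=o(T)$, (B) applies to every $s$ with $\Re s\geq-\alpha$ and $|s|\geq\zeta_1T$. It gives the same bound there, which completes item 2. Together with (A), it also gives the regularity and the decay in item 3. The bound on $\Pi$ follows from the maximum principle.

Finally, let $p$ be as in item 4. If $|s|\leq\zeta_1T$, then $|F(p)|\leq e^{-\Re s+|s|/8}\leq e^{-|p|/4}$. Otherwise the estimate follows from (B), after decreasing $c$.

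\end{document}
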